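# The Step Complexity of Anytime-Feasible Descent along Lines and Polynomial Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Safe Sequential QCQP (SS-QCQP) method of Wang and Fazlyab reaches an $\epsilon$-stationary point of a smooth nonconvex program in $O(\epsilon^{-2})$ iterations. Each iteration moves along a descent direction to a feasible point. We determine how much any other choice of directions and step sizes could save, even with full knowledge of the problem. For an $L$-smooth objective with initial gap at most $\Delta$, under the Mangasarian–Fromovitz constraint qualification (MFCQ), the worst-case number of such steps needed to bring the KKT residual to $\epsilon$ is exactly $\lceil L\Delta/(2\epsilon^2)\rceil$. A two-variable problem with quadratic data and a convex feasible set attains this number.

We then consider regular problems, which have a bounded feasible sublevel set, bounded gradients and smoothness constants, an objective gradient bounded away from zero, and uniform MFCQ. We also allow polynomial arcs of degree $p$ that are feasible and monotone throughout. In each dimension $n\ge3$, the worst-case number of arcs is $\Theta(\epsilon^{-\kappa})$, where $\kappa=1-2/n+1/\min\{n,2p-1\}$. The upper bound covers all smooth objectives when $p=1$ and quadratic objectives when $p\ge2$. All upper bounds count steps, not the work needed to compute them.

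## I. INTRODUCTION

An optimizer that runs inside a control loop may be stopped at any moment. Its current iterate should therefore satisfy the constraints and improve on the previous one. Wang and Fazlyab [1] obtain both properties with SS-QCQP, which computes a descent direction from a convex quadratically constrained quadratic program (QCQP) and backtracks along it. They prove an $O(1/k)$ rate for the squared norm of this direction, and they list acceleration by higher-order derivatives as future work.

A first way to seek acceleration is to choose *better directions*. One could add Hessians or momentum, or tune the curvature weights, while keeping the line search. Without constraints this succeeds: for Lipschitz Hessians, second-order line-search methods need $O(\epsilon^{-3/2})$ iterations [2].

A second way is to *bend the search path*. The trajectories of the dynamical system behind SS-QCQP are feasible and monotone at all times. Polynomial arcs might keep both properties while covering more distance than straight segments.

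This paper finds the limits of both approaches. We restrict only the form of the update. The method may know the problem completely, use randomness, and perform unlimited computation between steps.

#### Our Contribution

(1) Under smoothness and MFCQ, the worst-case number of steps along descent directions through feasible points is exactly $\lceil L\Delta/(2\epsilon^2)\rceil$ for the KKT residual. An $\Omega(L\Delta/\epsilon^2)$ bound also holds for the stopping test of [1] with fixed parameters (Theorem 1). The hard instance is planar and quadratic, so derivatives of higher order cannot help. Its diameter and gradients grow as $\epsilon\to0$.

(2) For regular problems (Assumption 2) in dimension $n\ge3$, a feasible and monotone path made of polynomial arcs of degree $p$ may need $\Omega(\epsilon^{-\kappa(n,p)})$ arcs (Theorem 2), where
$$
\kappa(n,p)=1-\frac2n+\frac1{\min\{n,\,2p-1\}}. \tag{1}
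$$
The case $n=\infty$ stands for unrestricted dimension. The instance maximizes the norm over a slightly perturbed unit ball. For $p=1$, only the iterates need to be feasible.

(3) The exponent (1) is attained on every regular problem when $p=1$, and on every regular problem with a quadratic objective when $p\ge2$ (Theorem 3). The constants do not depend on the number of constraints.

| $\kappa(n,p)$ | $n=3$ | $n=4$ | $n=6$ | $n=\infty$ |
|---|---|---|---|---|
| $p=1$ | $4/3$ | $3/2$ | $5/3$ | $2$ |
| $p=2$ | $2/3$ | $5/6$ | $1$ | $4/3$ |
| $p=3$ | $2/3$ | $3/4$ | $13/15$ | $6/5$ |

On regular problems, better directions can therefore save a factor of order $\epsilon^{-2/n}$ over the bound of [1], and no more. For quadratic objectives, parabolas lower the dimension-free exponent from $2$ to $4/3$. Once $2p-1\ge n$, a higher degree does not change the exponent.

### A. Related Work

*1) Lower Bounds:* The $\epsilon^{-2}$ rate is sharp for particular methods, including steepest descent [3], and for first-order oracle methods in high dimension [4]. The closest constrained result is due to Hamaguchi, Marumo, and Takeda [5]. They show that deterministic methods need $\Omega(\epsilon^{-2})$ projections even when the objective is a known concave quadratic. Their feasible set, like ours in Section IV, is a perturbed ball.

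The bounds in [4], [5] hide information in a dimension that grows with $1/\epsilon$, and they say nothing about a known problem. Ours restrict the update instead, and they hold for known problems in fixed dimension. Long winding valleys, which we also use, go back at least to Vavasis [6].

*2) Feasible Methods:* SS-QCQP, the moving balls method [7], and feasible successive convex approximation [8] all take steps of the kind studied here. Faster feasible methods exist under additional smoothness. Nabou and Necoara [9] use nonconvex Taylor models of higher order. Jiang *et al.* [10] obtain an $O(\epsilon^{-7/4})$ rate, under linear independence of the active gradients, by decreasing a barrier in nonlinear coordinates. Neither method requires its displacements to be descent directions for the objective.

The conflict between straight steps and curved constraints is known locally as the Maratos effect [11], and arc searches are a classical remedy [12]. Our results quantify a global form of this conflict.

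*3) Geometric Bounds:* For linear programming, Allamigeon *et al.* [13], [14] bound the iterations of interior-point methods by the number of segments needed to follow the central path. We also count pieces of a path, but no reference path is prescribed. The order $2p$ behind (1) is known from the polynomial approximation of conics [15], [16]. Lemma 5 is a monotone version of that approximation with uniform constants.

### B. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\bar{\mathcal B}(x,a)$ for a closed ball, $e_j$ for a coordinate vector, $[m]=\{1,\dots,m\}$, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Unnumbered constants $c,C>0$ may change from line to line.

## II. BACKGROUND AND PROBLEM STATEMENT

### A. Problem Setup and Assumptions

An instance consists of a problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in[m], \tag{OPT}
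$$
and a feasible initial point $x^{(0)}$. Let $g=\max_i g_i$, and define
$$
\mathcal F=\{x:g(x)\le0\},\qquad \mathcal F_0=\{x\in\mathcal F:f(x)\le f(x^{(0)})\},\qquad \mathcal I(x)=\{i:g_i(x)=0\}.
$$
The first assumption is that of [1], and it holds throughout.

**Assumption 1.** The functions $f$ and $g_i$ have Lipschitz gradients, and the optimal value $f^\star$ is attained. MFCQ holds on $\mathcal F$: for each $x\in\mathcal F$, some $d$ satisfies $\nabla g_i(x)^\top d<0$ for all $i\in\mathcal I(x)$.

The second assumption fixes the size and conditioning of the instance. It is used in Sections IV and V.

**Assumption 2 ($K$-regularity, $K\ge1$).** The functions $f$ and $g_i$ are $K$-smooth, and every $x\in\mathcal F_0$ satisfies the following:

1. $\|x\|\le K$, and $\|\nabla g_i(x)\|\le K$ for all $i\in[m]$.
2. $1/K\le\|\nabla f(x)\|\le K$.
3. Some $d$ with $\|d\|\le1$ satisfies $g_i(x)+\nabla g_i(x)^\top d\le-1/K$ for all $i\in[m]$.

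### B. Background

*1) The SS-QCQP Direction:* Fix $\alpha>0$ and $\bar w>0$. For $x\in\mathcal F$ and any weights $w_i\in(0,\bar w]$, the direction of [1] is
$$
u(x)=\arg\min_u\Big\{\tfrac12\|u+\nabla f(x)\|^2:\ \nabla g_i(x)^\top u+\alpha g_i(x)+w_i\|u\|^2\le0,\ i\in[m]\Big\}. \tag{2}
$$
The method stops when $\|u(x)\|\le\epsilon$. By [1, Theorem 1] and its proof, $\nabla f(x)^\top u(x)\le-\|u(x)\|^2$, and
$$
\Big(1+2\sum_i\lambda_iw_i\Big)u(x)=-\nabla f(x)-\sum_i\lambda_i\nabla g_i(x) \tag{3}
$$
for multipliers $\lambda_i\ge0$ that vanish on the slack constraints of (2). The active-set direction of [1] has the same properties, so our results also apply to it.

*2) The KKT Residual:* For $x\in\mathcal F$, let
$$
r(x)=\min_{\lambda\ge0}\Big\|\nabla f(x)+\sum_{i\in\mathcal I(x)}\lambda_i\nabla g_i(x)\Big\|.
$$
Since $\nabla g_i(x)^\top u(x)\le0$ for $i\in\mathcal I(x)$, we have $\nabla f(x)^\top u(x)\ge-r(x)\|u(x)\|$. Hence
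$$
\|u(x)\|\le r(x).
$$
Upper bounds proved for $r$, and lower bounds proved for $\|u\|$, therefore hold for both measures.

### C. Descent Steps and Safe Arcs

**Definition 1.** A move from $x\in\mathcal F$ to $x'\in\mathcal F$ is a *descent step* if $\nabla f(x)^\top(x'-x)\le0$.

Every iteration of SS-QCQP is a descent step. More generally, let $\hat f$ be any convex model with $\nabla\hat f(x)=\nabla f(x)$. Then $\hat f(x')\le\hat f(x)$ implies $\nabla f(x)^\top(x'-x)\le0$. Thus Definition 1 covers every feasible method that decreases such a model, whatever derivatives were used to build it.

**Definition 2.** A *safe arc of degree $p$* is a polynomial map $\pi:[0,1]\to\mathcal F$ of degree at most $p$ such that $f\circ\pi$ is nonincreasing.

A safe arc of degree one is a descent step. A *chain* is a sequence of steps or arcs that begins at $x^{(0)}$, each starting where the previous one ends.

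Definition 2 constrains the whole arc. Conditions on the initial tangent and the endpoint alone would give no lower bound for $p\ge2$, because a parabola can leave in any direction and end anywhere. In particular, our arc bounds do not cover searches that test only the endpoint.

## III. THE EXACT NUMBER OF DESCENT STEPS

We begin with a form of Ekeland's variational principle [17], which is also used in Section V.

**Lemma 1.** For $x\in\mathcal F$ and $\epsilon,\eta>0$, there is $x'\in\mathcal F$ such that
$$
\epsilon\|x'-x\|\le f(x)-f(x')\le\eta, \tag{4}
$$
and either $f(x)-f(x')=\eta$ or $r(x')\le\epsilon$.

*Proof.* The feasible points satisfying (4) form a compact set that contains $x$. Let $x'$ minimize $f$ on this set. Suppose that $f(x)-f(x')<\eta$ and $r(x')>\epsilon$.

Project $-\nabla f(x')$ onto the cone $\{d:\nabla g_i(x')^\top d\le0,\ i\in\mathcal I(x')\}$ and normalize. This gives a unit vector $d$ in the cone with $\nabla f(x')^\top d=-r(x')$. Adding a small multiple of an MFCQ direction gives $d'$ with $\nabla g_i(x')^\top d'<0$ for $i\in\mathcal I(x')$ and $\nabla f(x')^\top d'<-\epsilon\|d'\|$. For small $t>0$, the point $x'+td'$ is feasible, satisfies (4), and has a lower objective. This contradicts the choice of $x'$. ∎

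**Theorem 1.** Let $L,\Delta,\epsilon>0$ and $N^\star=\lceil L\Delta/(2\epsilon^2)\rceil$. Consider instances that satisfy Assumption 1, with $f$ being $L$-smooth and $f(x^{(0)})-f^\star\le\Delta$.

1. On every such instance, some chain of at most $N^\star$ descent steps reaches a point with $r\le\epsilon$. Its steps satisfy the Armijo condition for every parameter $\gamma\in(0,1/2]$.
2. On some such instance, every chain of descent steps that reaches $r\le\epsilon$ has at least $N^\star$ steps. The instance has $n=2$, a quadratic objective, and a compact feasible set given by one convex quadratic and two affine constraints.
3. For sufficiently small $\epsilon$, depending on $\alpha,\bar w,\Delta$, an instance of the same form requires at least $L\Delta/\big(16(1+4\bar w)^2\epsilon^2\big)$ descent steps to reach $\|u\|\le\epsilon$.

*Proof. Part (1):* Apply Lemma 1 repeatedly with $\eta=2\epsilon^2/L$. For one application, let $s=x'-x$ and $\delta=f(x)-f(x')$. By (4), $\|s\|\le2\epsilon/L$, so $\frac L2\|s\|^2\le\epsilon\|s\|\le\delta$. Smoothness then gives
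$$
-2\delta\le\nabla f(x)^\top s\le0.
$$
The move is therefore a descent step, and $f(x')\le f(x)+\gamma\nabla f(x)^\top s$ for $\gamma\le1/2$. If some step decreases $f$ by less than $\eta$, it ends at a point with $r\le\epsilon$. Otherwise $N^\star$ steps decrease $f$ by at least $\Delta$ and reach a global minimizer, where $r=0$.

*Part (2):* Let $\sigma>0$, $Y=\Delta/\sigma$, and $M\ge LY^2$. For $x=(y,z)\in\mathbb R^2$, define
$$
f=Mz-\tfrac L2y^2,\qquad g_1=\tfrac L2y^2-\sigma y-Mz,\qquad g_2=y-Y,\qquad g_3=z-1,
$$
and let $x^{(0)}=0$. The feasible set is compact. The constraints are convex and hold strictly at $(0,1/2)$, so MFCQ holds. The first constraint reads $f\ge-\sigma y$. Hence $f^\star\ge-\Delta$, and every point of $\mathcal F_0$ has $0\le y\le Y$ and $z\le1/2$.

A descent step satisfies $f(x)-f(x')\ge\frac L2(y'-y)^2$. Every chain therefore stays in $\mathcal F_0$. After $N$ steps, the Cauchy–Schwarz inequality gives
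$$
\sigma y^{(N)}\ge-f(x^{(N)})\ge\frac{L\,(y^{(N)})^2}{2N},\qquad\text{so}\qquad N\ge\frac{L\,y^{(N)}}{2\sigma}. \tag{5}
$$
Computing the distance from $\nabla f(x)$ to the line spanned by $\nabla g_1(x)$ shows that, for every $\lambda$,
$$
\|\nabla f(x)+\lambda\nabla g_1(x)\|\ge\frac{M\sigma}{\sqrt{M^2+(Ly-\sigma)^2}}. \tag{6}
$$
The right side tends to $\sigma$ as $M\to\infty$, uniformly for $y\in[0,Y]$.

Choose $\sigma>\epsilon$ so close to $\epsilon$ that $\lceil L\Delta/(2\sigma^2)\rceil=N^\star$. Then choose $M$ so that the right side of (6) exceeds $\epsilon$. At points of $\mathcal F_0$ with $y<Y$, only $g_1$ can be active, so $r>\epsilon$. The chain must therefore reach $y=Y$, and (5) gives $N\ge N^\star$.

*Part (3):* Take $\sigma=2(1+4\bar w)\epsilon$. Take $M>2(1+2\bar w)\epsilon$ so large that the right side of (6) exceeds $\sigma/2$. Suppose that $x\in\mathcal F_0$, $y\le Y/2$, and $\|u(x)\|\le\epsilon$.

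For small $\epsilon$ we have $\epsilon+\bar w\epsilon^2<\frac\alpha2\min\{Y,1\}$, so the second and third constraints of (2) are slack. By (3),
$$
\|\nabla f(x)+\lambda_1\nabla g_1(x)\|\le(1+2\lambda_1\bar w)\epsilon.
$$
The second coordinate of this vector is $M(1-\lambda_1)$, which forces $\lambda_1\le2$. Its norm is then at most $\sigma/2$, contradicting (6). Hence $y^{(N)}>Y/2$, and (5) gives $N\ge L\Delta/(4\sigma^2)$. ∎

**Remark 1 (Role of the constraints).** Without constraints, two descent steps reach a global minimizer $x^\star$ of any coercive $C^1$ function. Let $b=\nabla f(x^{(0)})$, and let $x^{(1)}$ minimize $f$ on the half-space $b^\top(x-x^{(0)})\le0$. If this half-space contains $x^\star$, then $x^{(1)}$ is optimal. Otherwise, $\nabla f(x^{(1)})=-\lambda b$ with $\lambda\ge0$, and $b^\top(x^\star-x^{(1)})>0$. The move from $x^{(1)}$ to $x^\star$ is then a descent step.

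**Remark 2 (Role of the objective).** If $f$ is convex, one descent step reaches a global minimizer. Passing to the epigraph form of (OPT) therefore avoids Theorem 1. The resulting moves, however, need not be descent steps for the original objective.

## IV. LOWER BOUNDS FOR REGULAR PROBLEMS

The instance of Theorem 1 is not uniformly regular, and parabolas can follow its level sets exactly. We now use the objective $f(x)=\frac12(1-\|x\|^2)$, whose level sets contain no nonconstant polynomial curve.

### A. Polynomial Arcs near a Sphere

**Lemma 2.** Let $\pi$ be a polynomial curve of degree at most $p$ with $\|\pi(0)\|\le2$. Suppose that $\big|\|\pi(t)\|^2-\|\pi(0)\|^2\big|\le E\le1$ on $[0,1]$. Then the length of $\pi$ on $[0,1]$ is at most $C E^{1/(2p)}$, where $C$ depends only on $p$.

*Proof.* It suffices to treat $E>0$. The polynomial $\|\pi(t)\|^2-\|\pi(0)\|^2$ has degree at most $2p$. By equivalence of norms, its coefficients are at most $CE$ in absolute value. It is therefore bounded by a constant on $[0,S]$, where $S=E^{-1/(2p)}\ge1$. Hence $\|\pi\|\le C$ on $[0,S]$. For every unit vector $e$, Markov's inequality for polynomials gives $|e^\top\pi'|\le2p^2C/S$ on this interval. ∎

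### B. Construction of the Instance

Consider a self-avoiding path in $\mathbb Z^{n-1}$ with $T\ge8$ unit edges, contained in $\bar{\mathcal B}(0,R)$, where $R\ge1$. Round each right angle, within distance $1/10$ of its vertex, using a congruent copy of one fixed convex $C^\infty$ planar corner. The result is a unit-speed curve $\Gamma:[0,\ell]\to\mathbb R^{n-1}$ with $T/2\le\ell\le T$.

Edges without a common vertex are at distance at least one. Locally, $\Gamma$ is congruent to part of a line or of the fixed corner. The tubular neighborhood theorem therefore gives an absolute constant $\rho_0\in(0,1/10]$ such that every point of the tube
$$
\mathcal T=\{\Gamma(s)+e:\ 0<s<\ell,\ e\perp\Gamma'(s),\ \|e\|<\rho_0\}
$$
has a unique representation of this form. The functions $s$ and $\rho^2=\|e\|^2$ are smooth on $\mathcal T$, and
$$
\nabla s\perp\nabla\rho^2,\qquad \tfrac12\le\|\nabla s\|\le2. \tag{7}
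$$
Their derivatives of each positive order are bounded by constants that depend only on that order. The dimension plays no role, since coordinates orthogonal to the local plane of $\Gamma$ do not affect $s$ and enter $\rho^2$ as a sum of squares.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
$$
\psi=\chi\big(1-2\rho^2/\rho_0^2\big)\,\chi(s)\,\chi(\ell-s)\,\big(1+s/\ell\big)
$$
on $\mathcal T$, and $\psi=0$ elsewhere. Then $\psi$ is $C^\infty$ and takes values in $[0,2]$. On its support, $\rho\le\rho_0/2$ and $1/2\le s\le\ell-1/2$. Where $s\le\ell-1$, the partial derivative of $\psi$ in $s$ is at least $\psi/(2\ell)$, so (7) gives
$$
\|\nabla\psi\|\ge\frac{\psi}{4\ell}. \tag{8}
$$

Choose an absolute constant $\mu>0$ such that $\mu\|\nabla\psi\|\le1/4$, $\mu\|\nabla^2\psi\|\le1/2$, and $3\mu\le(\rho_0/4)^2$. Let $a=1/(4R)$ and $\varphi(y)=-\mu a^2\psi(y/a)$. For $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, the instance is
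$$
f(x)=\tfrac12(1-\|x\|^2),\qquad g(x)=\tfrac12(\|x\|^2-1)+\varphi(y). \tag{9}
$$
The initial point has $y^{(0)}=a\Gamma(1)$, $z^{(0)}>0$, and $\|x^{(0)}\|^2=1+\mu a^2$. Thus
$$
\mathcal F_0=\{x:\ 1+\mu a^2\le\|x\|^2\le1+2\mu a^2\psi(y/a)\}. \tag{10}
$$
Every $x\in\mathcal F_0$ has $\psi(y/a)\ge1/2$. We call $s(y/a)$ the *progress* of $x$.

**Lemma 3.** Instance (9) satisfies Assumption 1 and is $2$-regular. Its constraint is strongly convex, and $g(x^{(0)})\le-\mu a^2/2$. Let $c_0=\mu/(200(1+2\bar w))$. If $RT\le c_0/\epsilon$, then every $x\in\mathcal F_0$ with $\|u(x)\|\le\epsilon$ has progress greater than $\ell-1$.

*Proof.* We have $\frac12I\preceq\nabla^2g\preceq\frac32I$. The bound on $g(x^{(0)})$ follows from $\psi(\Gamma(1))\ge1$. Hence $\mathcal F$ is compact and MFCQ holds. On $\mathcal F_0$ we have $1\le\|x\|\le\sqrt2$ and $\|\nabla\varphi\|\le1/4$, so $3/4\le\|\nabla g\|\le2$. This proves $2$-regularity, with $d=-\nabla g/\|\nabla g\|$.

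Let $x\in\mathcal F_0$ have progress at most $\ell-1$. By (8), $\|\nabla\varphi(y)\|\ge\mu/(32RT)$. Also, $\|y\|\le a(R+1)\le1/2$, and hence $|z|\ge1/2$. For $\lambda\ge0$, let
$$
G=\nabla f(x)+\lambda\nabla g(x)=(\lambda-1)x+\lambda(\nabla\varphi(y),0).
$$
The last coordinate gives $|\lambda-1|\le2\|G\|$. The other coordinates then give $\lambda\|\nabla\varphi\|\le2\|G\|$. Since $1+\lambda\le2\lambda+|\lambda-1|$ and $\|\nabla\varphi\|\le1/4$, we obtain $(1+\lambda)\|\nabla\varphi\|\le5\|G\|$. Therefore
$$
\|\nabla f(x)+\lambda\nabla g(x)\|\ge\frac{(1+\lambda)\mu}{160RT}\qquad\text{for all }\lambda\ge0. \tag{11}
$$
By (3), $\|u(x)\|\ge\mu/(160(1+2\bar w)RT)>\epsilon$. ∎

### C. Counting Steps and Arcs

**Lemma 4.** On instance (9), suppose that a chain of $N$ safe arcs of degree $p$ reaches progress greater than $\ell-1$. Then
$$
N\ge c\,\big(T R^{1/p-1}\big)^{2p/(2p-1)},
$$
where $c$ depends only on $p$. The bound with $p=1$ also holds for chains of descent steps.

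*Proof.* Let $E_k=\|x^{(k+1)}\|^2-\|x^{(k)}\|^2$. Safe arcs stay in $\mathcal F_0$, so (10) gives $\sum_kE_k\le3\mu a^2$. By Lemma 2, the $k$th arc has length at most $CE_k^{1/(2p)}$.

A descent step satisfies $(x^{(k)})^\top(x^{(k+1)}-x^{(k)})\ge0$, so $\|x^{(k+1)}-x^{(k)}\|^2\le E_k$. The iterates again stay in $\mathcal F_0$, and the same two estimates hold with $p=1$. Each step has length at most $a\sqrt{3\mu}\le a\rho_0/4$, and it starts with $y/a$ in the support of $\psi$. Along the step, $\rho$ can change by at most $\rho_0/4$ and $s$ by at most $\rho_0/2$. Hence $y/a$ stays in $\mathcal T$ along the entire segment.

In both cases, progress is defined along the whole path and increases by more than $\ell-2\ge T/4$. By (7), the path has length at least $aT/8$. Hölder's inequality gives
$$
\frac{aT}8\le C\sum_kE_k^{1/(2p)}\le CN^{1-1/(2p)}(3\mu a^2)^{1/(2p)}.
$$
Substituting $a=1/(4R)$ proves the claim. ∎

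**Theorem 2.** Fix $p\ge1$ and $n\in\{3,4,\dots\}\cup\{\infty\}$. There is $c=c(n,p,\bar w)>0$ such that, for every sufficiently small $\epsilon$, some $2$-regular instance of the form (9) has the following properties:

1. Every chain of safe arcs of degree $p$ that reaches $\|u\|\le\epsilon$ has at least $c\,\epsilon^{-\kappa(n,p)}$ arcs.
2. Every chain of descent steps that reaches $\|u\|\le\epsilon$ has at least $c\,\epsilon^{-\kappa(n,1)}$ steps.

The instance has dimension $n$ if $n$ is finite, and dimension $O(1/\epsilon)$ if $n=\infty$.

*Proof.* **Case 1: $n=\infty$.** Use the lattice path $e_1,\ e_1+e_2,\ e_2,\ e_2+e_3,\ e_3,\dots$, with $R=2$ and $T=\lfloor c_0/(2\epsilon)\rfloor$. Lemmas 3 and 4 give $N\ge c\,\epsilon^{-2p/(2p-1)}$ for arcs and $N\ge c\,\epsilon^{-2}$ for descent steps.

**Case 2: $n<\infty$.** Take a lattice path that visits each point of $\{0,\dots,k-1\}^{n-1}$ once, and dilate it by a factor of five. Each dilated edge joins some $5q$ to $5q+5e_j$. Choose $l\ne j$, which is possible because $n\ge3$. Replace the middle unit edge by the detour
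$$
5q+2e_j,\qquad 5q+2e_j+e_l,\qquad 5q+3e_j+e_l,\qquad 5q+3e_j.
$$
A new vertex has two coordinates that are not divisible by five, whereas an old vertex has at most one. The residues of a new vertex identify $j$ and $l$, and hence $q$. The new path is therefore self-avoiding. It has $T=7(k^{n-1}-1)$ edges, and we may take $R=5k\sqrt n$.

Choose the largest $k$ with $35\sqrt n\,k^n\le c_0/\epsilon$, so that $k$ has order $\epsilon^{-1/n}$. Lemmas 3 and 4 give
$$
N\ge c\,k^{(n-2+1/p)\,2p/(2p-1)}\ge c\,\epsilon^{-(1-2/n+1/(2p-1))}. \tag{12}
$$
With $p=1$, this proves the claim for descent steps.

For safe arcs, the detours give a second bound. On every dilated edge except the first and last, mark three points of $\Gamma$: the midpoints of the unit edge before the detour, of its top edge, and of the unit edge after it. Progress is continuous along the chain, so it first attains the marked values in their order along $\Gamma$. At those times, $y/a$ is within $1/10$ of the marked points. The coordinate $y_l$ is thus larger at the second time than at the first and third.

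Consequently, the open time interval between the first and third times contains either a junction of two arcs or a critical point of a nonconstant coordinate of one arc. These intervals are disjoint for different detours. Each arc has at most $(n-1)(p-1)$ such critical points, so
$$
k^{n-1}-3\le N\big(1+(n-1)(p-1)\big).
$$
This gives $N\ge c\,\epsilon^{-(1-2/n+1/n)}$. Together with (12), it proves the theorem. ∎

**Remark 3 (Other measures and additional smoothness).** Inequality (11) does not use complementarity. Theorem 2 therefore holds for any stopping test that requires $\|\nabla f+\lambda\nabla g\|\le(1+\lambda)\epsilon$ for some $\lambda\ge0$.

In Case 1, $a$ is constant. The initial point is then strictly feasible by a constant margin, and the derivatives of $g$ of each order at least two are bounded independently of $\epsilon$. A feasible method that uses $o(\epsilon^{-2})$ iterations on this family must take steps that are not descent steps.

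## V. MATCHING UPPER BOUNDS

In this section, Assumptions 1 and 2 hold, and either $p=1$ or $f$ is quadratic. Constants depend only on $K$ and $p$ unless stated otherwise. In particular, $f$ and all $g_i$ are $C$-Lipschitz on $\bar{\mathcal B}(0,K+2)$, and $f(x^{(0)})-f^\star\le C$.

The chain follows a sequence of guide points, but it stays slightly inside the feasible set, at a higher objective value. We call this difference in value the *reserve*. The chain first builds up a reserve and then uses it to cut across small features of the boundary.

### A. Joining Two Points by a Safe Arc

**Lemma 5.** There are $c_1,C_1>0$ with the following property. Let $x,x'\in\mathcal F_0$ and $\Lambda=\|x'-x\|\le c_1$. If
$$
f(x)-f(x')\ge C_1\Lambda^{2p}\qquad\text{and}\qquad\min\{g(x),g(x')\}\le-C_1\Lambda^2,
$$
then a safe arc of degree $p$ joins $x$ to $x'$.

*Proof.* It suffices to construct an arc $\pi$ from $x$ to $x'$ along which $f$ is nonincreasing and
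$$
\|\pi'\|\le C\Lambda,\qquad\|\pi''\|\le C\Lambda^2. \tag{13}
$$
Indeed, $(g_i\circ\pi)'$ is then $C\Lambda^2$-Lipschitz. For large $C_1$, this gives
$$
g_i(\pi(t))\le(1-t)g(x)+tg(x')+Ct(1-t)\Lambda^2\le0.
$$

**Case 1: $p=1$.** Take the segment. The function $(f\circ\pi)'$ is $K\Lambda^2$-Lipschitz and has mean at most $-C_1\Lambda^2$. It is nonpositive if $C_1\ge K$.

**Case 2: $f$ is quadratic.** Let $Q=\nabla^2f$, $b=\nabla f(x)$, and $\bar b=b/\|b\|^2$. Let $P(\zeta)=\sum_{j=0}^p\beta_j\zeta^j$ be the Butterworth polynomial. This is the monic polynomial whose roots are the $p$ roots of $1+(-1)^p\zeta^{2p}$ with negative real part. Its coefficients are positive, $\beta_0=1$, and
$$
P(\zeta)P(-\zeta)=1+(-1)^p\zeta^{2p}. \tag{14}
$$
Given $s\in\mathbb R^n$ with $\|s\|\le1$, write $s=e-\tau\bar b$, where $e\perp b$ and $\tau=-b^\top s$. Define
$$
W=\frac{e\bar b^\top-\bar be^\top}{\beta_1},\qquad v_j=(WQ)^{j-1}Wb,\qquad \xi(t)=\sum_{j=1}^p\beta_jt^jv_j.
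$$
Then $\beta_1v_1=e$, and $\|v_j\|\le C\|s\|^j$ for $j\le2p$.

Let $m_j=b^\top v_j$. Since $W$ is skew-symmetric, $m_j=0$ for odd $j$, and $v_i^\top Qv_j=(-1)^im_{i+j}$. Setting $\beta_j=0$ for $j>p$ and using (14), we get
$$
f(x+\xi(t))-f(x)=b^\top\xi+\tfrac12\xi^\top Q\xi=\frac12\sum_{k=1}^{2p}m_kt^k\sum_{i=0}^k(-1)^i\beta_i\beta_{k-i}=\frac{(-1)^p}2m_{2p}t^{2p}. \tag{15}
$$

Set $\pi_s(t)=x+\xi(t)-t\tau\bar b$. Its linear term is $ts$, and its higher coefficients are $O(\|s\|^2)$. For small $c_1$, the continuous map $s\mapsto s+x'-\pi_s(1)$ sends $\bar{\mathcal B}(0,2\Lambda)$ into itself. Brouwer's theorem gives $s$ in this ball with $\pi_s(1)=x'$. The arc $\pi=\pi_s$ satisfies (13).

To check monotonicity, expand
$$
f(\pi(t))=f(x+\xi(t))-t\tau\big(1+\bar b^\top Q\xi(t)\big)+\tfrac12t^2\tau^2\,\bar b^\top Q\bar b.
$$
Here $\xi$, $\xi'$, and $\tau$ are $O(\Lambda)$. By (15), for small $c_1$,
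$$
(f\circ\pi)'(t)=-\tau\vartheta(t)+E(t),\qquad \tfrac12\le\vartheta(t)\le2,\qquad|E(t)|\le C'\Lambda^{2p}.
$$
If $C_1\ge5C'$, integration over $[0,1]$ gives $\tau\ge2C'\Lambda^{2p}$. Hence $(f\circ\pi)'\le0$. ∎

### B. Maintaining a Reserve

We first construct an inward direction that varies in a Lipschitz manner, with constants independent of $n$.

**Lemma 6.** There is a $C$-Lipschitz map $v:\mathbb R^n\to\bar{\mathcal B}(0,1)$ such that, whenever $\operatorname{dist}(y,\mathcal F_0)\le c$,
$$
g_i(y)+\nabla g_i(y)^\top v(y)\le-\frac1{2K}\qquad\text{for all }i\in[m]. \tag{16}
$$

*Proof.* For $y\in\mathcal F_0$, let $d(y)$ minimize
$$
\max_i\{g_i(y)+\nabla g_i(y)^\top d\}+\frac{\|d\|^2}{4K}
$$
over the unit ball. The minimum is at most $-3/(4K)$. The expression is strongly convex in $d$ and $C$-Lipschitz in $y$, so $\|d(y)-d(y')\|^2\le C\|y-y'\|$.

On a maximal $\tau$-separated subset of $\mathcal F_0$, the map $d$ is therefore $C\tau^{-1/2}$-Lipschitz. Kirszbraun's theorem [18] extends it to $\mathbb R^n$ with the same Lipschitz constant. Let $v$ be this extension followed by projection onto the unit ball.

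A point $y$ within $\tau$ of $\mathcal F_0$ is within $2\tau$ of some $y'$ in the separated subset. Then $\|v(y)-d(y')\|\le C\sqrt\tau$, so the left side of (16) is at most $-3/(4K)+C\sqrt\tau$. Taking $\tau$ to be a small constant completes the proof. ∎

Let $\nu=1/(16K^3)$. Call $x\in\mathcal F_0$ *blocked* if $\nabla f(x)^\top v(x)>2\nu$, so that moving inward raises the objective.

**Lemma 7.** From any point of $\mathcal F_0$ that is not blocked, a safe segment decreases $f$ by at least $\nu^2/(4K)$.

*Proof.* Let $d=v(x)-\nabla f(x)/(4K^2\|\nabla f(x)\|)$. Then $\|d\|\le2$, $\nabla f(x)^\top d\le-2\nu$, and $g_i(x)+\nabla g_i(x)^\top d\le-1/(4K)$. For $0\le t\le\nu/(4K)$, it follows that
$$
\tfrac{\mathrm d}{\mathrm dt}f(x+td)\le-2\nu+4Kt\le-\nu,\qquad g_i(x+td)\le-\frac t{4K}+2Kt^2\le0.\qquad∎
$$

Let $U$ be the set of points within distance $c_2$ of a blocked point. Choose the constant $c_2$ so small that, for $y\in U$ and $0\le t\le c_2$,
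$$
\nu\le\tfrac{\mathrm d}{\mathrm dt}f(y+tv(y))\le2K,\qquad g(y+tv(y))\le g(y)_+-\frac t{4K}. \tag{17}
$$
The first estimate follows from Lipschitz continuity of $\nabla f$ and $v$. The second follows from (16) and smoothness.

Set $\bar h=\nu c_2$. For $y\in U$ and $h\in[0,\bar h]$, let $X(y,h)=y+tv(y)$, where $t\in[0,c_2]$ is the unique solution of $f(y+tv(y))=f(y)+h$. This is the point with guide $y$ and reserve $h$. By (17),
$$
g(X(y,h))\le g(y)_+-\frac h{8K^2}. \tag{18}
$$

**Lemma 8.** There is $C_2\ge1$ with the following property. Let $y,y'\in U$ and $h,h'\in[0,\bar h]$. Let $x=X(y,h)\in\mathcal F_0$ and $x'=X(y',h')$. A safe arc of degree $p$ joins $x$ to $x'$ in each of the following cases:

1. $y=y'\in\mathcal F$ and $h'\le h$.
2. For some $D\in[0,1/C_2]$,
$$
\|y'-y\|\le D,\qquad C_2D^{2p}\le f(x)-f(x')\le D,\qquad h'\ge C_2\big(g(y')_++D^2\big). \tag{19}
$$

*Proof.* In case (1), the segment from $x$ to $x'$ is safe by (17).

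In case (2), $|h-h'|\le|f(x)-f(x')|+|f(y)-f(y')|\le CD$. The function $f(y+tv(y))-f(y)$ is $C$-Lipschitz in $y$, and its derivative in $t$ is at least $\nu$. The values of $t$ that define $x$ and $x'$ therefore differ by at most $CD$. Hence $\|x'-x\|\le CD$, with $C$ independent of $C_2$. If $C_2\ge8K^2$, then (18) gives $g(x')\le-C_2D^2/(8K^2)$. In particular, $x'\in\mathcal F_0$. For large $C_2$, all hypotheses of Lemma 5 hold. ∎

### C. Bounding the Number of Arcs

Once the reserve is large enough, the guide moves by exact minimization over small balls, as in ball-oracle methods [19]. The next lemma is the only place where the dimension enters.

**Lemma 9.** Let $n\ge2$, and let $a>0$ be sufficiently small. Suppose that $z_0\in\mathcal F_0$ and that, for each $j<J$, the point $z_{j+1}$ minimizes $f$ over $\mathcal F\cap\bar{\mathcal B}(z_j,a)$ and satisfies $f(z_{j+1})<f(z_j)$. Then $J\le C_3a^{1-n}$, where $C_3$ depends only on $K$ and $n$.

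*Proof.* If $l\ge j+2$, then $f(z_l)<f(z_{j+1})$, so $\|z_l-z_j\|>a$. The points with even indices are thus $a$-separated, and so are those with odd indices.

If $g(z_{j+1})<0$, optimality on the ball gives $z_j-z_{j+1}=a\nabla f(z_{j+1})/\|\nabla f(z_{j+1})\|$. Then $f(z_j)-f(z_{j+1})\ge a/K-Ka^2/2\ge a/(2K)$. There are at most $C/a$ such indices.

It remains to bound the size of an $a$-separated subset of $Z=\{x\in\mathcal F_0:g(x)=0\}$. Partition $Z$ into sets of small constant diameter. Their number depends only on $K$ and $n$. In one such set, fix a point $\bar z$ and let $\bar v=v(\bar z)$. By (16), $\|\bar v\|\ge1/(2K^2)$, and $g_i(z)+\nabla g_i(z)^\top\bar v\le-1/(4K)$ throughout the set.

For two points $z,z'$ of the set, write $z'-z=t\bar v+e$ with $e\perp\bar v$. After exchanging them if necessary, $0\le t\le1$. For $i\in\mathcal I(z')$, smoothness and $g_i(z)\le tg_i(z)$ give
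$$
0=g_i(z')\le-\frac t{4K}+K\|e\|+\frac K2\|z'-z\|^2.
$$
Since $\|z'-z\|\le t+\|e\|$ and the diameter is small, $\|z'-z\|\le C\|e\|$. Projection onto $\bar v^\perp$ therefore maps $a$-separated points to $(a/C)$-separated points in a bounded subset of an $(n-1)$-dimensional space. There are $O(a^{1-n})$ such points. ∎

**Theorem 3.** Let an instance in dimension $n\ge3$ satisfy Assumptions 1 and 2, and let $0<\epsilon\le1$. Suppose that $p=1$ or that $f$ is quadratic. Then some chain of safe arcs of degree $p$ reaches a point with $r\le\epsilon$ using at most
$$
\min\big\{C(K,p,n)\,\epsilon^{-\kappa(n,p)},\ \ C(K,p)\,\epsilon^{-\kappa(\infty,p)}\big\}
$$
arcs.

*Proof.* We prove the two bounds separately, and for each it suffices to treat small $\epsilon$. The chain is built in rounds. Each round either reaches $r\le\epsilon$ or decreases $f$ by a positive constant, so there are at most $C$ rounds.

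A round that starts at an unblocked point consists of the segment from Lemma 7. Now consider a round that starts at a blocked point $y_0$. Set
$$
\omega=\epsilon^{1/(2p-1)},\qquad\theta=\frac1{6C_2},
$$
and fix a target reserve $H$ with $2\epsilon^2\le H\le\bar h/2$, to be chosen below.

**Phase 1: Building the reserve.** Let $h_0=0$, so that $X(y_0,h_0)=y_0$. Given a blocked guide $y_k$ and a reserve $h_k<H$, let
$$
\eta_k=\theta\epsilon\min\Big\{\omega,\sqrt{h_k+\epsilon^2}\Big\}.
$$
Apply Lemma 1 at $y_k$ with $\eta=2\eta_k$ to obtain $y_{k+1}\in\mathcal F_0$. Define
$$
\delta_k=\tfrac12\big(f(y_k)-f(y_{k+1})\big)\le\eta_k,\qquad h_{k+1}=h_k+\delta_k,\qquad D=2\delta_k/\epsilon.
$$
Then $\|y_{k+1}-y_k\|\le D\le2\theta\omega$, so $y_{k+1}\in U$. Also, $h_{k+1}\le2H\le\bar h$.

We check (19) for the move from $X(y_k,h_k)$ to $X(y_{k+1},h_{k+1})$. The objective decreases by $\delta_k=\epsilon D/2\le D$. Since $D^{2p-1}\le2\theta\epsilon$, this decrease is at least $C_2D^{2p}$. If $h_k\ge\epsilon^2$, then $D^2\le8\theta^2h_k$. Otherwise $D\le3\theta\epsilon$, and hence $D^2\le6\theta\delta_k$. In both cases $h_{k+1}\ge C_2D^2$. Lemma 8(2) therefore provides a safe arc.

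If $\delta_k<\eta_k$, then $r(y_{k+1})\le\epsilon$. We move to $y_{k+1}$ by Lemma 8(1) and stop. Otherwise, if $y_{k+1}$ is not blocked, we move to it in the same way and end the round with Lemma 7. In all other cases we continue until the reserve is at least $H$.

Every step with $\delta_k=\eta_k$ either increases $h$ by $\theta\epsilon\omega$ or increases $\sqrt{h+\epsilon^2}$ by at least $\theta\epsilon/3$. The number of arcs in this phase is therefore at most
$$
C\Big(\frac H{\epsilon\omega}+\frac{\sqrt H}\epsilon\Big). \tag{20}
$$

For the dimension-free bound, take $H=\bar h/2$. When the reserve reaches $H$, the guide has decreased $f$ by at least $2H$. We move to the guide by Lemma 8(1) and end the round. By (20), the round uses at most $C/(\epsilon\omega)=C\epsilon^{-\kappa(\infty,p)}$ arcs.

For the bound in dimension $n$, take instead
$$
a=\epsilon^{1/n},\qquad H=\big(C_3+K+C_2(K+1)\big)a^2.
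$$
Then (20) is $O(\epsilon^{-\kappa(n,p)})$. If the round has not ended, we continue as follows.

**Phase 2: Using the reserve.** Let $z_0$ be the current guide, whose reserve lies in $[H,2H]$. Generate $z_1,z_2,\dots$ as in Lemma 9. Stop at the first $z_J$ that is unblocked or that minimizes $f$ over $\mathcal F\cap\bar{\mathcal B}(z_J,a)$. In the latter case, MFCQ gives $r(z_J)=0$. By Lemma 9 and $\epsilon=a^n$,
$$
J\le C_3a^{1-n},\qquad J\epsilon a\le C_3a^2.
$$

Divide each segment $[z_j,z_{j+1}]$ into $M=\lceil C_2a/\min\{a,\omega\}\rceil$ equal parts, and let $D=a/M$. Move the guide through the division points, which lie in $U$. At each one, choose the reserve so that the objective value of the chain decreases by exactly $\epsilon D$. On arrival at $z_{j+1}$, lower the reserve to $2H$ by Lemma 8(1) if it is larger.

By induction, the reserve on leaving $z_j$ lies in $[H-j\epsilon a,\,2H]$. On the segment $[z_j,z_{j+1}]$, smoothness gives $g\le Ka^2$ and $f(z_j)-Ca\le f\le f(z_j)+Ka^2$. Every reserve used on this segment is therefore at most $2H+Ca\le\bar h$. At a division point $y'$, it is at least
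$$
H-J\epsilon a-Ka^2\ge C_2(K+1)a^2\ge C_2\big(g(y')_++D^2\big).
$$
Moreover, $D\le\omega/C_2$ implies $C_2D^{2p}\le\epsilon D\le D$. Thus (19) holds for every move, and each move is a safe arc.

Finally, move to $z_J$ by Lemma 8(1). Either $r(z_J)=0$, or Lemma 7 ends the round. This phase uses at most
$$
J(M+1)+2=O\Big(\frac{a^{2-n}}{\min\{a,\omega\}}\Big)=O\big(\epsilon^{-\kappa(n,p)}\big)
$$
arcs. ∎

**Remark 4 (Comparison with SS-QCQP).** Theorems 2 and 3 match for every $K\ge2$, for both $r$ and $\|u\|$. The construction extends the inward tilt of [1]. The tilt creates a margin of order $\|u\|^2$ to protect the next step. Here the margin is accumulated until it has order $\epsilon^{2/n}$, which allows the guide to ignore boundary features of width $\epsilon^{1/n}$.

The guide points solve nonconvex auxiliary problems. Theorem 1(1) and Theorem 3 therefore show that short chains exist. They do not bound the cost of finding them.

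## VI. CONCLUSION

No choice of descent directions and step sizes improves the worst-case order of the SS-QCQP guarantee, even for known quadratic problems in two variables. On regular problems in a fixed dimension $n\ge3$, the optimal number of descent steps is $\Theta(\epsilon^{-2+2/n})$. For regular problems with quadratic objectives, the optimal number of safe arcs of degree $p$ is $\Theta(\epsilon^{-\kappa(n,p)})$.

We have not determined whether the upper bound for $p\ge2$ extends to sufficiently smooth nonquadratic objectives, or whether Theorem 3 needs the lower bound on $\|\nabla f\|$. It also remains open whether chains of optimal length can be computed efficiently.
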